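# Sharp uniform convergence rates for robust nonlinear SVM classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the worst case margins of Gaussian kernel classifiers converge to their expectations when only the Hilbert norm of the classifier is controlled. For box-shaped perturbations whose Euclidean radius is a fixed multiple of the bandwidth, we show that the adversarial Rademacher complexity of $n$ points in dimension $d$ is $\min(\sqrt{d/n},\,n^{-1/4})$, up to logarithmic factors. Robust generalization is therefore dimension-free, but polynomially slower than standard generalization. In high dimension, about $\gamma^{-4}$ samples, instead of $\gamma^{-2}$, are necessary and sufficient for every classifier of robust margin $\gamma$ to generalize. For Euclidean perturbations we prove the same upper bound and the lower bound $\min(\sqrt{d/n},\,n^{-3/8})$.

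## 1 Introduction

A classifier that will meet noisy or manipulated inputs is usually assessed in the worst case. Each training point is surrounded by an uncertainty set, and the point counts as correct only if the whole set is classified correctly. This assessment is useful when it carries over to new data. Without perturbations, the answer for Support Vector Machines (SVM) is classical. The unit ball of a reproducing kernel Hilbert space (RKHS) with a normalized kernel has Rademacher complexity at most $n^{-1/2}$. Every classifier with margin $\gamma$ thus generalizes from about $\gamma^{-2}$ samples, whatever the dimension and however it was trained. We ask what becomes of this guarantee in the presence of perturbations.

The relevant quantity is the adversarial Rademacher complexity, introduced in [7, 20]. For linear classifiers the worst perturbation is explicit and the complexity is well understood [2, 7, 20]. With bounded data and a Euclidean constraint on the weights, perturbations of Euclidean radius $r$ add at most $r/\sqrt n$. For nonlinear classifiers, the open question has been whether the standard rates survive. The general method of [12] covers the uncertainty set by a net, and for our class it gives $\sqrt{d/n}$ up to logarithms. The polynomial dependence on $d$ is removed in [17] for networks with entrywise $\ell_1$ bounds on the weights, but that argument does not apply to a Hilbert norm.

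For kernel methods, the common approach is to enclose the image of the uncertainty set in a ball of the feature space [13, 18]. This controls a surrogate of the robust loss, which is often too conservative, as recently stressed in [19]. For the robust loss itself, we know of no dimension-free bound on the Gaussian RKHS ball, and of no lower bound above $n^{-1/2}$ at fixed $r$.

We settle the question for box-shaped ($\ell_\infty$) perturbations, in every dimension and without assumptions on the data. After recalling the model, we prove the upper bound by describing a low dimensional image of the uncertainty set from a few random measurements. We then prove a matching lower bound with classifiers that store an error-correcting code, which the worst perturbation is forced to decode. Both arguments extend to Euclidean balls, where they exclude the standard rate but leave a gap between the exponents. We finish by showing that the shape of the uncertainty set matters.

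## 2 Notations

The following conventions are used throughout.

- $|\cdot|$ is the Euclidean norm, $\|\cdot\|_{op}$ the operator norm, and $\|\cdot\|_F$ the Frobenius norm of a matrix or tensor.
- The injective norm of a multilinear form is its supremum on unit vectors.
- $k(x,z)=k_x(z)=e^{-|x-z|^2/2}$. Its RKHS on $\mathbb R^d$ has norm $\|\cdot\|_{\mathcal H}$ and unit ball $\mathcal B_d$.
- For $r>0$, $K_\infty=[-r/\sqrt d,\,r/\sqrt d]^d$ and $K_2=\{\delta\in\mathbb R^d:|\delta|\le r\}$.
- $[n]=\{1,\dots,n\}$, and $\sigma_1,\sigma_2,\dots$ are independent uniform signs.
- $C,c$ are positive absolute constants, and $C_r,c_r$ depend only on $r$. Their values may change from line to line.

Other bandwidths reduce to this one by rescaling. For example, data in $[0,1]^d$, a bandwidth proportional to $\sqrt d$ and a fixed perturbation budget per coordinate give $K_\infty$ with $r$ independent of $d$.

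## 3 Robust kernel classifiers: preliminaries

For a compact uncertainty set $K$, put $f^K(x)=\max_{\delta\in K}f(x+\delta)$. The robust margin of $f$ at a point $x$ with label $y\in\{-1,1\}$ is
$$\mu_f(x,y)=\min_{\delta\in K}\,yf(x+\delta)=-(-yf)^K(x).$$
The adversarial Rademacher complexity is
$$\mathfrak R_n(K)=\sup_{x_1,\dots,x_n\in\mathbb R^d}\ \mathbb E\sup_{f\in\mathcal B_d}\frac1n\sum_{i=1}^n\sigma_if^K(x_i).$$
By Jensen's inequality, $n\mathfrak R_n(K)$ is nondecreasing. Splitting a sample by label then shows that the worst case Rademacher complexity of $\{\mu_f:f\in\mathcal B_d\}$ lies between $\mathfrak R_n(K)$ and $2\mathfrak R_n(K)$.

We say that $x_1,\dots,x_n$ are *$\gamma$-shattered* if, for every $s\in\{-1,1\}^n$, some $f\in\mathcal B_d$ satisfies $s_if^K(x_i)\ge\gamma$ for all $i$. This implies $\mathfrak R_n(K)\ge\gamma$.

We use symmetrization, contraction, bounded differences, Dudley's entropy bound and the Sauer–Shelah lemma in their textbook forms [3, 11, 16].

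### Power series form

The RKHS consists of the functions
$$f(z)=e^{-|z|^2/2}F(z),\qquad F(z)=\sum_{\alpha\in\mathbb N^d}c_\alpha\frac{z^\alpha}{\sqrt{\alpha!}},\qquad \|f\|_{\mathcal H}^2=\|F\|_{\mathcal F}^2:=\sum_\alpha c_\alpha^2<\infty,$$
see [15]. If $F(z)=\sum_\ell\langle T_\ell,z^{\otimes \ell}\rangle$, then
$$\|F\|_{\mathcal F}^2\le\sum_\ell \ell!\,\|T_\ell\|_F^2, \tag{1}$$
with equality for symmetric tensors. Hence composition with a linear map $A$ multiplies the norm of the part of degree $\ell$ by at most $\|A\|_{op}^\ell$.

Functions of $\mathcal B_d$ are bounded by $1$, are $1$-Lipschitz and vanish at infinity. Translations preserve $\|\cdot\|_{\mathcal H}$.

### Sparse approximation

The next lemma is the perceptron argument, used for covering numbers in [21].

**Lemma 3.1.** *Let $Z$ be a subset of the unit ball of a Hilbert space, let $\|f\|\le1$ and let $0<\varepsilon\le1$. There is a sum $g$ of at most $\varepsilon^{-2}$ terms $\pm\varepsilon z$, with $z\in Z$, such that $\|g\|\le2$ and $|\langle f-g,z\rangle|\le\varepsilon$ for all $z\in Z$.*

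**Proof.** Start from $g=0$. While some $z$ violates the last inequality, add $\pm\varepsilon z$ to $g$, with the sign of $\langle f-g,z\rangle$. Each step decreases $\|f-g\|^2$, initially at most $1$, by more than $\varepsilon^2$. $\square$

Let $R\ge1$. Apply the lemma to the functions $k_z$, where $z$ ranges over an $\varepsilon$-net of the ball of radius $R$ in $\mathbb R^m$, and group the functions $f$ that give the same $g$. This partitions $\mathcal B_m$ into at most
$$\exp\big(2m\varepsilon^{-2}\log(3R/\varepsilon)\big) \tag{2}$$
classes. Two functions in one class differ by at most $4\varepsilon$ on that ball.

## 4 Uniform convergence of robust kernel classifiers

**Theorem 4.1.** *Let $r>0$, $d\ge1$ and $n\ge3$.*

*(a) For $K\in\{K_\infty,K_2\}$,*
$$\mathfrak R_n(K)\le(2+r+\log n)^C\sqrt{\frac{\min(d,\sqrt n)}{n}}.$$

*(b) Put $\vartheta=1/2$ for $K_\infty$ and $\vartheta=1/4$ for $K_2$. There are $n$ points that are $\gamma_n$-shattered, where*
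$$\gamma_n=\frac{c_r}{(\log n)^C}\sqrt{\frac{\min(d,n^{\vartheta})}{n}}.$$

*In particular, for fixed $r$, $\mathfrak R_n(K_\infty)$ equals $\min(\sqrt{d/n},\,n^{-1/4})$ up to powers of $\log n$.*

The statistical meaning is as follows. Write $\mathbb P$ for the data distribution and $\mathbb P_n$ for the empirical distribution of $n$ independent samples.

**Corollary 4.2.** *Let $K\in\{K_\infty,K_2\}$. For every $\mathbb P$, $\gamma>0$ and $\eta\in(0,1)$, with probability at least $1-\eta$, all $f\in\mathcal B_d$ satisfy*
$$\mathbb P(\mu_f\le0)\le\mathbb P_n(\mu_f<\gamma)+\frac{4\mathfrak R_n(K)}{\gamma}+\sqrt{\frac{\log(1/\eta)}{2n}}.$$
*Conversely, for every $n\ge 3$ there is a distribution $\mathbb P$ with two properties. Some element of $\mathcal B_d$ has robust margin at least $\gamma_{2n}$ almost surely. For every sample of size $n$, some $f\in\mathcal B_d$ has robust margin at least $\gamma_{2n}$ on the sample, while $\mathbb P(\mu_f\le0)\ge1/2$.*

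**Proof.** The first claim is the Rademacher bound for the ramp loss [11], applied to $\{\mu_f\}$. For the second, take the uniform distribution on $2n$ shattered points, all labeled $-1$, so that $\mu_f=-f^K$. The pattern $s\equiv-1$ gives the first classifier. The pattern equal to $-1$ exactly on the sampled points gives the second. $\square$

For boxes, the sample size that forces every classifier of empirical robust margin $\gamma$ to have robust error at most $1/4$ is therefore
$$\gamma^{-2}\min(d,\gamma^{-2}),$$
up to logarithms. This concerns guarantees that hold for all classifiers. Particular algorithms can do better: the robust hinge loss is convex and Lipschitz in $f$, so its exact regularized minimization has excess risk $O(n^{-1/2})$ by stability [14].

The next two subsections prove the two parts of the theorem.

### 4.1 Bounding the complexity from above via images of the uncertainty set

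We first treat bounded data. The method has three steps.

1. Approximate $f(z)$ by a function of $|z|^2$ and of about $\varepsilon^{-2}$ weighted linear features.
2. Show that the image of each uncertainty set under these features is almost convex.
3. Determine the support functions of all these images from about $\varepsilon^{-2}$ random measurements of the features.

Images of uncertainty sets under weighted low rank features are also considered in [5], where they are enclosed in a ball. Here we need to approximate them from both sides. The third step is related to the sampling of dense optimization problems in [1].

In the next proposition and its proof, $a\lesssim b$ means $a\le(R+\log(n/\varepsilon))^C\,b$.

**Proposition 4.3.** *Let $K\in\{K_\infty,K_2\}$, $R\ge2$ and $0<\varepsilon\le1$. Suppose that the sets $x_i+K$, $i\in[n]$, lie in the centered ball of radius $R$. Then $\mathcal B_d$ can be partitioned into $\mathcal N$ classes, with*
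$$\log\mathcal N\lesssim\varepsilon^{-2}\min(d,\varepsilon^{-2}),$$
*so that $\max_i|f^K(x_i)-f'^K(x_i)|\lesssim\varepsilon$ whenever $f$ and $f'$ are in the same class.*

**Proof.** Since $K$ is symmetric, $|x_i|\le R$ and $r\le R$. Put $m=\lceil\varepsilon^{-2}\rceil$. If $d\le m+1$, the result follows from (2) in dimension $d$. Assume $d\ge m+2$. We construct three partitions, each with log-cardinality $\lesssim\varepsilon^{-4}$, and take their common refinement.

*Step 1: weighted features.* Let $F$ be the power series of $f$, truncated at degree $D=\lceil2R^2+2\log_2(1/\varepsilon)\rceil$. For $|z|\le R$, the Cauchy–Schwarz inequality gives
$$|f(z)-e^{-|z|^2/2}F(z)|^2\le e^{-|z|^2}\sum_{\ell>D}\frac{|z|^{2\ell}}{\ell!}\le2^{-D}e^{R^2}\le\varepsilon^2 .$$
Let $\Gamma$ be the Gram matrix of $\partial_1F,\dots,\partial_dF$ for $\|\cdot\|_{\mathcal F}$. Its trace is $\sum_{|\alpha|\le D}|\alpha|c_\alpha^2\le D$, where $|\alpha|$ is the total degree. Its $l$-th largest eigenvalue is thus at most $D/l$. Moreover, for all $v$ and $z$,
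$$|\partial_vF(z)|\le e^{|z|^2/2}\|\partial_vF\|_{\mathcal F}=e^{|z|^2/2}|\Gamma^{1/2}v|. \tag{3}$$

Let the rows of $U\in\mathbb R^{m\times d}$ be the first $m$ orthonormal eigenvectors of $\Gamma$. Define
$$W=\operatorname{diag}(1,2^{-1/2},\dots,m^{-1/2}),\qquad M=WU,\qquad \Phi(u,s)=e^{-s/2}F(U^\top u).$$
Then $\|M\|_F^2=\|W\|_F^2\le1+\log m\lesssim1$. We consider $\Phi$ on the convex set $\Omega=\{(u,s):|u|^2\le s\le R^2\}$.

On the segment from $z$ to $U^\top Uz$, all points have norm at most $|z|$. Integrating (3) along it gives
$$|f(z)-\Phi(Uz,|z|^2)|\le\varepsilon+R\sqrt{D/m}\lesssim\varepsilon\qquad(|z|\le R). \tag{4}$$
On $\Omega$ we have $|\Phi|\le1$. Together with (3), this gives
$$|\Phi(u,s)-\Phi(u',s')|\le\sqrt D\,|W(u-u')|+\tfrac12|s-s'|\qquad\text{on }\Omega. \tag{5}$$

We can write $\Phi(u,s)=e^{-(s-|u|^2)/2}g(u)$ with $g\in\mathcal B_m$. By (2), a first partition of the required size ensures $\sup_\Omega|\Phi-\Phi'|\le4\varepsilon$ within classes.

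Now set
$$Y_i(M)=\{(Mz,|z|^2):z\in x_i+K\}\subset\mathbb R^{m+1}.$$
By (4) and (5), it remains to ensure that $Y_i(M)$ and $Y_i(M')$ are at Hausdorff distance $\lesssim\varepsilon$ for every $i$.

*Step 2: the images are almost convex.* A point of $\operatorname{conv}Y_i(M)$ has the form
$$\big(M(x_i+\bar\delta),\ |x_i|^2+2\langle x_i,\bar\delta\rangle+s\big),\qquad\bar\delta\in K,\quad|\bar\delta|^2\le s\le r^2 .$$
Put $A\delta=(M\delta,2\langle x_i,\delta\rangle)$, so that $\|A\|_F\lesssim1$. There is $\delta^*\in K$ with $|\delta^*|=r$ and $|A(\delta^*-\bar\delta)|\lesssim\varepsilon$.

- For $K_2$, move from $\bar\delta$ to the sphere along the kernel of $A$, which is nontrivial.
- For $K_\infty$, round the coordinates of $\bar\delta$ independently and without bias to $\pm r/\sqrt d$. Then $\mathbb E|A(\delta^*-\bar\delta)|^2\le r^2\|A\|_F^2/d\lesssim\varepsilon^2$.

Some $\delta$ on the segment $[\bar\delta,\delta^*]$ has $|\delta|^2=s$. The image of $x_i+\delta$ differs from the given point by $A(\delta-\bar\delta)$. Hence $Y_i(M)$ is at Hausdorff distance $\lesssim\varepsilon$ from its convex hull.

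The Hausdorff distance of two compact convex sets is the largest difference of their support functions on the unit ball. It therefore suffices to control, for $|v|\le1$ and $|a|\le1$, the support function
$$H_i^M(v,a)=\langle v,Mx_i\rangle+a|x_i|^2+\Psi_a(M^\top v+2ax_i), \tag{6}$$
where
$$\Psi_a(w)=\max_{\delta\in K}\big(\langle w,\delta\rangle+a|\delta|^2\big).$$
The function $H_i^M$ is $R^2$-Lipschitz in $a$. We may thus restrict $a$ to an $\varepsilon$-net $\mathcal A$ of $[-1,1]$ with at most $3/\varepsilon$ points.

Apply Lemma 3.1 to each row of $U$, with $Z=\{x_i/R:i\in[n]\}$. This gives a second partition, of log-cardinality at most $m\varepsilon^{-2}\log(2n+1)$. Within its classes,
$$|(M-M')x_i|\le2R\varepsilon\|W\|_F\lesssim\varepsilon\qquad\text{for all }i.$$
Only the last term of (6) remains.

*Step 3: random measurements.* For both uncertainty sets,
$$\Psi_a(w)=\chi_a\big(\mathbb E\,\psi_a(\langle\xi,w\rangle)\big),$$
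where $\mathbb E\xi\xi^\top=I$, $\psi_a$ is $1$-Lipschitz and $\chi_a$ is $2r$-Lipschitz.

- For $K_\infty$, let $\xi$ be $\sqrt d$ times a uniformly chosen coordinate vector. Take $\psi_a(\tau)=\max_{|s|\le1}(s\tau+ars^2)$ and $\chi_a(\tau)=r\tau$.
- For $K_2$, let $\xi$ be standard Gaussian. Take $\psi_a(\tau)=|\tau|$ and $\chi_a(\tau)=\max_{0\le s\le r}(\sqrt{\pi/2}\,s\tau+as^2)$.

For $i\in[n]$, $a\in\mathcal A$ and $|v|\le1$, define
$$q^M_{i,a,v}(\xi)=\psi_a\big(\langle v,M\xi\rangle+2a\langle\xi,x_i\rangle\big)-\psi_a\big(2a\langle\xi,x_i\rangle\big),\qquad Q^M(i,a,v)=\mathbb E\,q^M_{i,a,v}(\xi).$$
The subtracted term does not depend on $M$. It is therefore enough to ensure $\|Q^M-Q^{M'}\|_\infty\lesssim\varepsilon$ within classes.

Let $\widehat Q^M$ be the empirical version of $Q^M$, based on independent copies $\xi_1,\dots,\xi_m$. Fix $M$ and condition on these copies. Put
$$S^2=\sum_l|M\xi_l|^2,\qquad Z_{i,a}=\sup_{|v|\le1}\Big|\sum_l\sigma_l\,q^M_{i,a,v}(\xi_l)\Big|.$$
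Contraction gives $\mathbb E_\sigma Z_{i,a}\le2\,\mathbb E_\sigma|\sum_l\sigma_lM\xi_l|\le2S$. Changing $\sigma_l$ changes $Z_{i,a}$ by at most $2|M\xi_l|$. Thus $Z_{i,a}$ is sub-Gaussian around its mean with variance proxy $S^2$, and
$$\mathbb E_\sigma\max_{i,a}Z_{i,a}\le S\big(2+\sqrt{2\log(3n/\varepsilon)}\big).$$
Since $\mathbb ES^2=m\|W\|_F^2$, symmetrization yields a number $\eta$, independent of $M$, such that
$$\mathbb E\|\widehat Q^M-Q^M\|_\infty\le\eta,\qquad\varepsilon\le\eta\lesssim\varepsilon .$$

Let $\mathcal M$ be a finite family of our matrices whose functions $Q^M$ are pairwise more than $9\eta$ apart. By Markov's inequality, each $M$ satisfies both
$$\|\widehat Q^M-Q^M\|_\infty\le4\eta\qquad\text{and}\qquad S^2\le4m\|W\|_F^2$$
with probability at least $1/2$. Fix $\xi_1,\dots,\xi_m$ for which at least half of $\mathcal M$ satisfies both.

For these matrices, the vectors $V_M=m^{-1/2}(M\xi_1,\dots,M\xi_m)\in\mathbb R^{m^2}$ have norm at most $2\|W\|_F$. Two distinct such matrices satisfy
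$$\eta<\|\widehat Q^M-\widehat Q^{M'}\|_\infty\le\frac1m\sum_l|(M-M')\xi_l|\le|V_M-V_{M'}|.$$
A volume comparison gives $\#\mathcal M\le2(1+4\|W\|_F/\eta)^{m^2}$. A maximal family $\mathcal M$ now provides the third partition, with classes of diameter at most $18\eta$ and log-cardinality $\lesssim\varepsilon^{-4}$. $\square$

We now remove the assumption that the data are bounded.

**Proof of Theorem 4.1(a).** Consider first $n'\le n$ points as in Proposition 4.3. For $1/n\le\alpha\le1$, Dudley's bound shows that their Rademacher average is at most
$$(R+\log n)^C\left(\alpha+\frac1{\sqrt{n'}}\int_\alpha^1\frac{\min(\sqrt d,\varepsilon^{-1})}{\varepsilon}\,d\varepsilon\right).$$
Taking the better of $\alpha=1/n'$ and $\alpha=n'^{-1/4}$, we obtain
$$\mathbb E\sup_{f\in\mathcal B_d}\sum_{i\le n'}\sigma_if^K(x_i)\le(R+\log n)^C\sqrt{n'\min(d,\sqrt n)}. \tag{7}$$
By translation invariance, the ball of radius $R$ may have any center.

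For arbitrary $x_1,\dots,x_n$, put $\Delta=2r+2\sqrt{\log n}$. We use the ball growing decomposition, see [9]. Pick an available point $x$. Take the least integer $l\ge0$ such that the ball $B(x,(l+1)\Delta)$ contains at most twice as many available points as $B(x,l\Delta)$. Then $l\le\log_2n$. Make the available points of the smaller ball a cluster, and set aside the other available points of the larger ball. Continue until no point is available.

The clusters so formed contain at least half of the points and are at mutual distance greater than $\Delta$. Give them one color, and repeat on the points set aside. At most $1+\log_2n$ colors are used, so it suffices to bound the contribution of one color. Let its clusters be $I_1,I_2,\dots$, with sizes $n_1,n_2,\dots$

Apply Lemma 3.1 with $\varepsilon=n^{-1/2}$ to the functions $k_z$, where $z$ ranges over the sets $x_i+K$ of this color. Split the resulting sum by cluster, as $g=\sum_lg_l$. Its coefficients have total absolute value at most $\sqrt n$. Kernel values between the uncertainty sets of different clusters are at most $n^{-2}$. Consequently,
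$$\sum_l\|g_l\|_{\mathcal H}^2\le5,\qquad|f-g_l|\le2n^{-1/2}\ \text{ on }x_i+K\text{ for }i\in I_l .$$
Let $X_l=\sup_{g\in\mathcal B_d}\sum_{i\in I_l}\sigma_ig^K(x_i)\ge0$. The map $g\mapsto g^K$ is positively homogeneous, so
$$\sum_l\sum_{i\in I_l}\sigma_if^K(x_i)\le2\sqrt n+\sum_l\|g_l\|_{\mathcal H}X_l\le2\sqrt n+\Big(5\sum_lX_l^2\Big)^{1/2}.$$
Bounded differences give $\operatorname{Var}X_l\le n_l$. Applying (7) with $R=2+r+\Delta\log_2n$, we get
$$\sum_l\mathbb EX_l^2\le(2+r+\log n)^C\,n\min(d,\sqrt n).$$
Take expectations, sum over the colors and divide by $n$. $\square$

### 4.2 Bounding the complexity from below via nested codes

An RKHS function of squared norm about $N$ can hold $N$ unit vectors of $\mathbb R^N$, and hence about $N^2$ bits. Evaluation at fixed points recovers only about $N$ bits with constant margin. We show that maximization over a box recovers a constant fraction of all of them.

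Codewords were used to defeat uniform convergence in [6], where the loss is designed for the purpose and may contain an exponentially large table. Here the uncertainty set is prescribed, so the decoder must be part of $f$ and must fit within its norm. We use a code with checks on every dyadic block. The perturbation has to exhibit the successive halves of a stored word, down to a single symbol, and the checks keep errors from growing. This nesting idea comes from the relaxed locally correctable codes of [4, 8]. We prove the version that we need.

Throughout, $j=1$ for $K_\infty$ and $j=3$ for $K_2$.

**Proposition 4.4.** *Let $N=2^h$, with $h$ larger than an absolute constant, and let $d\ge(3h+5)N$. There are at least $cN^{j+1}$ points of norm at most $2r$ that are $\gamma$-shattered with*
$$\gamma=c_r\,h^{-C}N^{-j/2}.$$
*For $K_\infty$, the points lie in $\{0,\pm2r/\sqrt d\}^d$.*

**Proof.** For vectors of any length $\ell$, write $\langle u,v\rangle_*=\ell^{-1}\langle u,v\rangle$ and $|u|_*^2=\langle u,u\rangle_*$. Put
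$$N_t=N/2^t,\qquad\kappa=\frac1{200h^3},\qquad s_t=\lfloor\kappa N_t\rfloor,\qquad m_t=100hs_t .$$

*Step 1: the checks.* For each $t\in[h]$ with $s_t\ge1$, there is a matrix $A_t\in\{-1,1\}^{m_t\times N_t}$ such that $\|A_t\|_{op}^2\le CN_t$ and
$$|A_te|^2\ge m_t|e|^2/2$$
for all $e\in\{0,\pm1,\pm2\}^{N_t}$ with at most $s_t$ nonzero entries.

To see this, draw the entries uniformly. For a row $\zeta$ and $e\neq0$, the variable $X=\langle\zeta,e\rangle^2/|e|^2$ has $\mathbb EX=1$ and $\mathbb EX^2\le3$. Hence $\mathbb Ee^{-X/6}\le e^{-1/8}$, and a given $e$ fails with probability at most $e^{-m_t/24}$. There are at most $(4N+1)^{s_t}\le16^{hs_t}$ vectors $e$, so the total failure probability is below $1/2$. Since $m_t\le N_t$, the norm bound holds with probability at least $3/4$ by [16, Theorem 4.4.5].

Define $\alpha_t(u)=|A_tu|^2/(m_tN_t)$, and $\alpha_t=0$ if $s_t=0$. When $s_t\ge1$ we have $N_t/m_t\le4h^2$. Therefore $\alpha_t(u)\le Ch^2|u|_*^2$ for all $u$. Also,
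$$e\in\{0,\pm1,\pm2\}^{N_t},\quad|e|_*^2\le\kappa\quad\Longrightarrow\quad|e|_*^2\le2\alpha_t(e), \tag{8}$$
because such an $e$ has at most $s_t$ nonzero entries.

The *syndrome* of $p\in\{-1,1\}^N$ is the list of all vectors $A_t\,p|_I$, where $t\in[h]$, $s_t\ge1$ and $I$ is a dyadic block of length $N_t$. It has at most $\sum_t2^tm_t\le N/(2h)$ entries, each with at most $N$ possible values. There are thus at most $2^{N/2}$ syndromes.

*Step 2: the stored table.* A *table* is a family $(p_a,q_a)_{a\in[N]^j}$ of pairs of sign vectors, where $p_a$ and $q_a$ have the same syndrome. Put $c_a=(p_a-q_a)/2\in\{0,\pm1\}^N$. Then $A_t\,c_a|_I=0$ for all the blocks above. The *answer* of the table to a query $(a,b)\in[N]^j\times[N]$ is $2c_{a,b}^2-1\in\{-1,1\}$.

Let $\theta_1,\dots,\theta_N\in\{-1,1\}^N$ be the rows of a Hadamard matrix. They are orthonormal for $\langle\cdot,\cdot\rangle_*$. Define the multilinear form
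$$T_p(u,w_1,\dots,w_j)=\sum_{a\in[N]^j}\langle u,p_a\rangle_*\prod_{l=1}^j\langle w_l,\theta_{a_l}\rangle_*,$$
and define $T_q$ likewise. In suitable orthonormal bases for $\langle\cdot,\cdot\rangle_*$, the entries of $T_p$ are $p_{a,b}/\sqrt N$. Its Frobenius norm is therefore $N^{j/2}$. Call a table *good* if $T_p$ and $T_q$ have injective norm at most a large absolute constant $C_0$.

Draw the pairs independently, with $p_a$ uniform and $q_a$ uniform among the vectors with the syndrome of $p_a$. Each $q_a$ is then uniform too. At fixed unit vectors, Hoeffding's inequality gives $\Pr(|T_p|>C_0/2)\le2e^{-C_0^2N/8}$. The injective norm is at most twice the maximum of $|T_p|$ over a product of $1/8$-nets, which has at most $17^{4N}$ points. The same holds for $T_q$. For large $C_0$, the table is thus good with probability at least $3/4$.

Let $n_0=N^{j+1}$ be the number of queries. Given $(p_a)$, the answer vector determines $(q_a)$. Given $p_a$, the vector $q_a$ has at least $N/2$ bits of entropy, by the count of syndromes. The answer vector therefore has entropy at least $n_0/2$.

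If good tables produce $\mathcal Z$ distinct answer vectors, conditioning on whether the table is good bounds the same entropy by $1+\log_2\mathcal Z+n_0/4$. Hence $\mathcal Z\ge2^{n_0/4-1}$. By the Sauer–Shelah lemma, there is a set $\mathcal Q$ of at least $cn_0$ queries on which good tables realize every pattern of answers.

*Step 3: a polynomial decoder.* We use two groups of vector variables, called registers:

- the *address* $\omega$, made of $w_1,\dots,w_j\in\mathbb R^N$ and $\beta_1,\dots,\beta_h\in\mathbb R$;
- the *witness* $\nu$, made of $p^t,q^t\in\mathbb R^{N_t}$ for $0\le t\le h$.

There are $J_1=j+h$ address registers and $J_2=2h+2$ witness registers, so $J=J_1+J_2\le3h+5$. Let $E$ be the space of pairs $(\omega,\nu)$, with squared norm $\|\cdot\|^2$ equal to the sum of $|\cdot|_*^2$ over the registers. Its dimension is at most $8N$.

Write $u^t=(p^t-q^t)/2$. Let $u_+$ and $u_-$ denote the first and second halves of a vector $u$. For a good table, define
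$$
\begin{aligned}
\mathcal E={}&2-T_p(p^0,w_1,\dots,w_j)-T_q(q^0,w_1,\dots,w_j)\\
&+\sum_{t=1}^h\left(\frac{1+\beta_t}2\,|u^t-u_+^{t-1}|_*^2+\frac{1-\beta_t}2\,|u^t-u_-^{t-1}|_*^2+\alpha_t(u^t)\right),\\[2pt]
P={}&2(u^h)^2-1-\frac{18}\kappa\,\mathcal E .
\end{aligned}
$$

For a query $Q=(a,b)$, let $I_t$ be the dyadic block of length $N_t$ containing $b$. The address $\omega_Q$ has $w_l=\theta_{a_l}$. It has $\beta_t=1$ if $I_t$ is the first half of $I_{t-1}$, and $\beta_t=-1$ otherwise. This address does not depend on the table. If $s_Q$ is the answer to $Q$, we claim that
$$\max_{\nu\text{ with entries }\pm1}P(\omega_Q,\nu)=s_Q. \tag{9}$$

The witness $p^t=p_a|_{I_t}$, $q^t=q_a|_{I_t}$ gives $\mathcal E=0$ and $P=s_Q$.

Now take any witness with entries $\pm1$. The first line of $\mathcal E$ equals $\frac12|p^0-p_a|_*^2+\frac12|q^0-q_a|_*^2$, and all other terms are nonnegative. If $\mathcal E>\kappa/9$, then $P\le-1\le s_Q$.

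Suppose instead that $\mathcal E\le\kappa/9$, and put $e^t=u^t-c_a|_{I_t}$. We have $|e^0|_*^2\le\mathcal E$. If $|e^{t-1}|_*^2\le2\mathcal E$, then
$$|e^t|_*\le\sqrt{\mathcal E}+\sqrt2\,|e^{t-1}|_*\le3\sqrt{\mathcal E}\le\sqrt\kappa .$$
Thus (8) applies and gives
$$|e^t|_*^2\le2\alpha_t(e^t)=2\alpha_t(u^t)\le2\mathcal E .$$
By induction, $(e^h)^2\le2\mathcal E<1$. Since $e^h$ is an integer, $u^h=c_{a,b}$ and $P\le s_Q$. This proves (9).

Apart from a constant of size $O(h^3)$, the polynomial $P$ is a combination, with coefficients $O(h^3)$, of $O(h)$ terms of three kinds:

- the forms $T_p$ and $T_q$;
- quadratic forms on $E$ with operator norm $O(h^2)$, and hence Frobenius norm $O(h^2\sqrt N)$;
- products of such quadratic forms with one coordinate $\beta_t$.

Each term comes from a multilinear form of order at most $4$, with injective norm $O(h^2)$ and Frobenius norm $O(h^2N^{j/2})$. Using (1), we obtain a number $\Lambda\le h^C$, common to all good tables, such that
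$$P\text{ is }\Lambda\text{-Lipschitz on }\{\|v\|\le3\sqrt J\},\qquad\|P\|_{\mathcal F}\le h^CN^{j/2}. \tag{10}$$

*Step 4: forcing the perturbation to be a witness.* We construct a linear map $\pi:\mathbb R^d\to E$, points $x_Q$ and a polynomial $\Pi$ of degree at most $4$. They do not depend on the table and have the following properties.

1. $\|\pi\|_{op}\le\sqrt{2J}/r$, $\ |x_Q|\le2r$, and $\|\Pi\|_{\mathcal F}\le ChN^{j/2}$.
2. For every $\nu$ with entries $\pm1$, the point $(\omega_Q,\nu)$ lies in $\pi(x_Q+K)$, and $\Pi$ vanishes there.
3. Every $v=(\omega,\nu)\in\pi(x_Q+K)$ satisfies $\|v\|\le3\sqrt J$ and $\|v-(\omega_Q,\operatorname{sign}\nu)\|^2\le\Pi(v)$, where $\operatorname{sign}0=1$.

For $K_\infty$, put $\rho=r/\sqrt d$. Give each register its own set of $N\lfloor d/(JN)\rfloor\ge d/(2J)$ coordinates. Split this set into equal groups, one for each entry of the register. The corresponding entry of $\pi z$ is the mean of $z/\rho$ over the group. Jensen's inequality gives the bound on $\|\pi\|_{op}$, and $\pi K_\infty$ is the set of vectors with entries in $[-1,1]$.

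Let $x_Q$ equal $2\rho$ times the corresponding entry of $\omega_Q$ on each address group, and $0$ elsewhere. Take
$$\Pi=(\|\omega\|^2-J_1)+(J_2-\|\nu\|^2).$$
This is a quadratic polynomial of norm $O(h+\sqrt N)$. On $\pi(x_Q+K_\infty)$, each address entry $\tau$ has the sign prescribed by $\omega_Q$ and satisfies $1\le|\tau|\le3$, so $(|\tau|-1)^2\le\tau^2-1$. Each witness entry satisfies $|\tau|\le1$, so $(|\tau|-1)^2\le1-\tau^2$. The three properties follow.

For $K_2$, identify $E$ isometrically with a subspace of $\mathbb R^d$. Let $\pi$ be $\sqrt{J_2}/r$ times the orthogonal projection onto it, and let $x_Q=(r/\sqrt{J_2})(\omega_Q,0)$. Then
$$\pi(x_Q+K_2)=\{(\omega,\nu):\|\omega-\omega_Q\|^2\le J_2-\|\nu\|^2\}.$$
Take
$$\Pi=J_2-\|\nu\|^2+\sum_{t=0}^h\frac1{N_t}\sum_{l=1}^{N_t}\Big(\big((p^t_l)^2-1\big)^2+\big((q^t_l)^2-1\big)^2\Big).$$
Property 2 is immediate, and property 3 follows from $(|\tau|-1)^2\le(\tau^2-1)^2$. In orthonormal coordinates $\tilde\tau_l$, the quartic part belonging to a register of length $\ell$ is $\ell\sum_{l\le\ell}\tilde\tau_l^4$. Its Frobenius norm is $\ell^{3/2}$, which gives property 1 with $j=3$.

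*Step 5: the classifier.* Put $G=P-\Lambda^2\Pi$. By (9), (10) and property 3, on $\pi(x_Q+K)$ we have
$$G\le s_Q+\Lambda\sqrt\Pi-\Lambda^2\Pi\le s_Q+\tfrac14 .$$
By (9) and property 2, $G$ takes the value $s_Q$ on this set. By (10) and property 1, $\|G\circ\pi\|_{\mathcal F}\le B:=C_rh^CN^{j/2}$. Hence
$$f(z)=B^{-1}e^{-|z|^2/2}\,G(\pi z)$$
belongs to $\mathcal B_d$. Since $|z|\le3r$ on $x_Q+K$,
$$s_Q\,f^K(x_Q)\ge\tfrac34\,e^{-9r^2/2}B^{-1}.$$
Good tables realize all sign patterns on $\mathcal Q$, so the points $(x_Q)_{Q\in\mathcal Q}$ are shattered with this margin. $\square$

**Proof of Theorem 4.1(b).** We first observe that if a finite set is $\gamma$-shattered, then the union of $L$ sufficiently distant translates is $\gamma/(2\sqrt L)$-shattered.

Indeed, given a pattern, choose a function for each copy, translate it, add the $L$ functions and divide by $\sqrt{2L}$. As the distances grow, the inner products between these functions tend to $0$, and so do their values on the other copies. This is clear for finite kernel expansions and follows in general by density. There are finitely many patterns, so one choice of distances works for all of them.

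Put $d_*=\min(d,n^{1/(j+1)})$, and note that $1/(j+1)=\vartheta$. A single point $x$ is $e^{-r^2/2}$-shattered by $\pm k_x$. Taking $n$ translates proves the claim when $d_*$ is bounded by an absolute constant.

Otherwise, take the largest $N=2^h$ with $(3h+5)N\le d_*$. Then $h\le\log_2n$, $N\ge cd_*/\log n$ and $N^{j+1}\le n$. Some number $L\le Cn/N^{j+1}$ of translates of the set in Proposition 4.4 contains at least $n$ points. They are shattered with margin at least
$$\frac{c_rh^{-C}N^{-j/2}}{2\sqrt L}\ge c_rh^{-C}\sqrt{\frac Nn}\ge\frac{c_r}{(\log n)^C}\sqrt{\frac{d_*}n}.\qquad\square$$

When $d\ge C\sqrt n\log n$, no translates are needed for $K_\infty$. The rate $n^{-1/4}$ already occurs for data in a box twice as wide as the uncertainty set.

## 5 A word on other uncertainty sets

For Euclidean balls, Theorem 4.1 is tight up to logarithms when $d\le n^{1/4}$. In arbitrarily high dimension, it places the rate between $n^{-3/8}$ and $n^{-1/4}$, and we do not determine the exponent. Our construction is weaker there because a ball has no corners, so the witness has to be pushed to $\pm1$ by a quartic penalty of larger norm.

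For linear classifiers, the Euclidean radius of $K$ alone yields a bound of order $n^{-1/2}$. One may ask whether it also suffices for Theorem 4.1(a). The following result shows that it does not give any polynomial rate. The device of reserving one subspace for each pattern is similar to constructions in [10].

**Proposition 5.1.** *For every $r>0$ and $n\ge3$, there are a dimension $d$ and a symmetric polytope $K\subset K_2$ such that $\mathfrak R_n(K)\ge c_r/\sqrt{\log n}$.*

**Proof.** For $\ell=\lceil C\log n\rceil$, choose unit vectors $v_1,\dots,v_n\in\mathbb R^\ell$ with $|\langle v_i,v_{i'}\rangle|\le1/2$ for $i\ne i'$. Normalized random sign vectors have this property with positive probability.

Let $\mathbb R^d$ consist of a block $z_0\in\mathbb R^\ell$ and one block $z_S\in\mathbb R^\ell$ for each $S\subset[n]$. Let $x_i$ be $v_i$ placed in block $0$. Let $K$ be the convex hull of the vectors $\pm rv_i$ placed in block $S$, over all $S$ and all $i\in S$.

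The maximum of $\langle z_0,z_S\rangle$ over $x_i+K$ is $r$ if $i\in S$, and at most $r/2$ otherwise. The function
$$f_S(z)=\frac{e^{-|z|^2/2}}{\sqrt{\ell+r^2}}\Big(\langle z_0,z_S\rangle-\frac{3r}4\Big)$$
belongs to $\mathcal B_d$. Since $|z|^2\le1+r^2$ on $x_i+K$, the points are $\gamma$-shattered with $\gamma=re^{-(1+r^2)/2}/(4\sqrt{\ell+r^2})$. $\square$

Two uncertainty sets of the same radius can therefore require polynomial and exponential sample sizes for the same guarantee. A sample size chosen to validate the robustness of a nonlinear SVM has to take the shape of the set into account.
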